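\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Ew}{\mathcal{E}_{\mathrm{w}}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{s}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\bk}{\bar\kappa}
\DeclareMathOperator{\Tr}{Tr}

\title{Mean-Square Analysis of Reversible Diffusions\\ Works without Contraction}
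\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-square analysis turns the one-step errors of a discretized diffusion into a bound on its sampling bias, provided the diffusion is contractive. Li, Tao, Vempala and Wibisono used it to study the Mirror Langevin Algorithm (MLA), and asked whether exponential convergence could replace contraction. We show that a Poincar\'e inequality is enough. Our result covers arbitrary discretizations of reversible elliptic diffusions whose smooth coefficients have bounded first derivatives in the metric of the noise. It needs a start with finite $\chi^2$-divergence, and it bounds a truncated Wasserstein distance after a given finite number of steps. For the Mirror Langevin Dynamics with a log-concave target and a strongly self-concordant mirror map, and for algorithms whose one-step error is rarely large, the bias has the same form as under contraction, up to a logarithm, with the spectral gap in place of the contraction rate. In this setting, from a warm start, we deduce that MLA mixes in $\tilde O(d/\epsilon^2)$ steps under the assumptions of Li et al.\ without their smallness condition on the modified self-concordance parameter, and that a corrected algorithm mixes in $\tilde O(\sqrt d/\epsilon)$ steps under a fourth-derivative bound.
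\end{abstract}

\section{Introduction}

Consider the task of drawing a sample from a distribution $\nu$ on $\R^d$ by simulating a diffusion
\begin{align}\label{Eq:SDE}
dY_t=-g(Y_t)\,dt+\sqrt2\,A(Y_t)\,dW_t
\end{align}
that has $\nu$ as its stationary law. A simulation with step size $h$ makes a small error at every step, and we need to know what these errors add up to by the time the diffusion has mixed.

Mean-square analysis \citep{LWME19,LZT22} answers this for all algorithms at once. Let $\Ew$ be the size of the mean of the one-step error, and let $\Es$ be its root mean square. If solutions of~\eqref{Eq:SDE} with the same Brownian motion approach each other at rate $\beta$, then the Wasserstein bias is, apart from a cross term, of order
\begin{align}\label{Eq:Classical}
\frac1{\sqrt\beta}\left(\frac{\Es}{\sqrt h}+\frac{\Ew}{h\sqrt\beta}\right).
\end{align}
The appeal of this bound is that a new algorithm only has to be studied for one step.

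Contraction, however, is a severe requirement when the noise depends on the position. The main example is the Mirror Langevin Dynamics (MLD) of \citet{ZPFP20}, which samples from a convex domain using the Hessian of a barrier as a metric. It converges exponentially under a Poincar\'e inequality \citep{Chewi20}, but its noise can push nearby solutions apart even when the target is strongly log-concave. \citet{LTVW22} proved by mean-square analysis that its Euler discretization, the Mirror Langevin Algorithm (MLA), has vanishing bias. To obtain contraction they needed a modified self-concordance parameter $\alpha$, which is not affine invariant, to be smaller than the relative strong convexity $m$. This excludes the uniform distribution on a polytope. Their paper closes by asking for a general discrete-time framework that assumes exponential convergence, such as a log-Sobolev inequality, in place of contraction.

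Several frameworks relax the contraction of the synchronous coupling. \citet{MMS20}, \citet{PP23} and \citet{LWY26} work with contraction or exponential ergodicity in a suitable probability metric. The closest work is that of \citet{AC24}, who bound KL divergence in terms of local errors. They assume a Wasserstein--Lipschitz bound on the dynamics and regularity estimates for the transition kernels, and they treat Langevin dynamics with additive noise, including targets that satisfy a log-Sobolev inequality. For MLD under self-concordance, \citet{AhnChewi21} and \citet{CCRZ26} assume that the noise can be simulated exactly, while \citet{SWW24} add a Metropolis filter and obtain a mixing time that scales as $d^3$.

In this paper we answer the question of \citet{LTVW22} for reversible diffusions, assuming only a spectral gap $\lambda$ and first-derivative bounds on the coefficients. For MLD with a log-concave target, we recover the bracket in~\eqref{Eq:Classical} with $\lambda$ in place of $\beta$, up to a logarithm and a cross term, when large one-step errors are rare (Theorem~\ref{Thm:Main}). The rate at which solutions can separate restricts the step size, but it does not multiply the leading strong-error term. With no information on the one-step error beyond $\Ew$ and $\Es$, we still recover the classical order of the bias (Theorem~\ref{Thm:MS}). Both bounds are affine invariant. They concern a truncated Wasserstein distance, a start with finite $\chi^2$-divergence, and a finite number of steps. We use them to remove the condition $\alpha<m$ in this distance (Corollary~\ref{Cor:MLA}) and to analyze a more accurate discretization of MLD (Corollary~\ref{Cor:Second}).

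\section{Algorithm and Problem Set-Up}

\subsection{Problem set-up}

Let $H=AA^\top$. Throughout, $g$ and $H$ are $C^\infty$ on $\R^d$ and $H(y)\succ0$. We assume that~\eqref{Eq:SDE} is {\em reversible} with respect to a smooth positive probability density $\nu$, which means that its generator satisfies
\[
\L u:=\Tr(H\nabla^2u)-\langle g,\nabla u\rangle=\nu^{-1}\,\nabla\cdot(\nu H\nabla u).
\]
We write $P_t$ for the transition semigroup, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.

The noise defines a {\em local norm} at each point $y$. For a displacement $v$ and a function $u$,
\[
\|v\|_y=\|H^{-1/2}v\|,\qquad \|\nabla u\|_y=\|H^{1/2}\nabla u\|,\qquad \|\nabla^2u\|_y=\|H^{1/2}\nabla^2u\,H^{1/2}\|_{\HS},
\]
where $H=H(y)$. For a general tensor we apply $H^{-1/2}$ to each vector index and $H^{1/2}$ to each derivative index, and take the Hilbert--Schmidt norm. The indices of $g$ and $H$ are vector indices. We write $\|\cdot\|_{L^2}$ for the $L^2(\nu)$ norm of the local norm.

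All of these quantities are unchanged by a linear change of coordinates, and the law of~\eqref{Eq:SDE} does not depend on the choice of the square root $A$. The letters $c$ and $C$ denote positive universal constants.

\subsection{Mirror Langevin Dynamics in the dual space}

Let $\pi\propto e^{-f}$ be a density on an open convex set $\X$. Let $\phi$ be a Legendre function on $\X$ with $\nabla^2\phi\succ0$ and $\nabla\phi(\X)=\R^d$, and let $\phi^*$ be its conjugate. We take $f$ and $\phi$ smooth. In the variable $y=\nabla\phi(x)$, MLD is the case
\[
g(y)=\nabla f(x),\qquad H(y)=\nabla^2\phi(x)=\nabla^2\phi^*(y)^{-1}
\]
of~\eqref{Eq:SDE}. It is reversible with respect to $\nu=(\nabla\phi)_\#\pi$. With $z_k$ independent standard Gaussian vectors, MLA is
\begin{align}\label{Eq:MLA}
y_{k+1}=y_k-h\,g(y_k)+\sqrt{2h}\,A(y_k)\,z_k .
\end{align}

\subsection{Algorithms and local errors}

An {\em algorithm} is any Markov kernel $\Alg_h$ on $\R^d$. Its iterates are $y_k\sim\rho_k$. We say that it has {\bf local weak error} $\Ew$ and {\bf local strong error} $\Es$ at $y$ if there is a coupling of $\bar Y\sim\Alg_h(y,\cdot)$ and $Z\sim P_h(y,\cdot)$ with
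\begin{align}\label{Eq:Local}
\|\E[\bar Y-Z]\|_y\le\Ew,\qquad \E\big[\|\bar Y-Z\|_y^2\big]\le\Es^2 .
\end{align}
Couplings are taken to be measurable in $y$. We will only need~\eqref{Eq:Local} near a set $\cS$ that carries most of $\nu$. For this purpose let
\[
\cS^{a}=\{y:\ \|y-z\|_z\le a\text{ for some }z\in\cS\}.
\]
One may always take $\cS=\R^d$.

\subsection{Truncated Wasserstein distance}

Local errors cannot control total variation, since an algorithm may round its output to a fine lattice. We use
\[
\W_h(\rho,\nu)=\inf_{Y\sim\rho,\ Z\sim\nu}\E\left[\min\left\{1,\frac{\|Y-Z\|_Z}{\sqrt h}\right\}\right].
\]
This transport cost treats two points as completely different once they are $\sqrt h$ apart, which is about the distance moved in one direction in one step. We measure the initial law by
\[
\chi=\|d\rho_0/d\nu\|_{L^2},
\]
and assume $\chi<\infty$.

\section{Main Result: Bias Bounds under a Poincar\'e Inequality}

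At each point define the symmetric matrices $\sT_i=H^{-1/2}\,DH[H^{1/2}e_i]\,H^{-1/2}$ for $i=1,\dots,d$, and put $\sT[v]=\sum_iv_i\sT_i$. Our assumptions are as follows.

\begin{enumerate}
\item[{\bf (A1)}] The metric is {\bf strongly self-concordant} with parameter $\kappa$: at every point,
\[
\|\sT[v]\|_{\HS}\le\kappa\|v\|\quad\forall\,v,\qquad\qquad \sum_i\sT_i^2\preceq\kappa^2I .
\]
For MLD, $(\sT_i)_{jl}$ is the symmetric tensor $\nabla^3\phi$ in an orthonormal frame. The two conditions then coincide with the one introduced by \citet{LLV20}. The log-barrier has $\kappa=2$, and every self-concordant $\phi$ has $\kappa=2\sqrt d$.

\item[{\bf (A2)}] The drift is {\bf $M$-Lipschitz in the local norm}: $\|Dg(y)v\|_y\le M\|v\|_y$ for all $y,v$. For MLD this says $-M\nabla^2\phi\preceq\nabla^2f\preceq M\nabla^2\phi$.

\item[{\bf (A3)}] $\nu$ satisfies a {\bf Poincar\'e inequality} with $\lambda>0$: $\lambda\operatorname{Var}_\nu(u)\le\|\nabla u\|_{L^2}^2$ for all $u\in C_c^\infty$. This follows from a log-Sobolev inequality.
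\end{enumerate}

We set
\[
\Gamma=\kappa^2+M+\lambda,\qquad \bk=\sup_y\|DH(y)\|_y .
\]
Note that $\bk\le\kappa\sqrt d$, and that {\bf (A1)} always holds with $\bk$ in place of $\kappa$. The role of contraction will be played by the following inequality.

\begin{lemma}\label{Lem:R}
Assume {\bf (A1)}--{\bf (A3)}. For all $u\in C_c^\infty$,
\begin{align}\label{Eq:R}
\|\nabla^2u\|_{L^2}\le R\,\|\L u\|_{L^2},
\end{align}
with $R^2=2+(4\kappa^2+2M)/\lambda$. For MLD with convex $f$, \eqref{Eq:R} holds with $R=1$.
\end{lemma}

Below, $R\ge1$ is any constant for which~\eqref{Eq:R} holds, and $C_0,c_0$ are universal constants.

\begin{theorem}\label{Thm:Main}
Assume {\bf (A1)}--{\bf (A3)}. Let $k\ge1$, $\epsilon\in(0,1)$, and let $h,\Lambda>0$ satisfy
\begin{align}\label{Eq:Step}
\Lambda\ge C_0\log\Big(2+\frac{dk\chi}{\epsilon\lambda h}\Big),\qquad h\le\frac{c_0}{\Gamma\Lambda}.
\end{align}
Let $\nu(\cS^c)\le e^{-4\Lambda}$. Suppose that at every $y\in\cS^{\sqrt h}$ there is a coupling that satisfies~\eqref{Eq:Local} and $\P(\|\bar Y-Z\|_y>\sqrt{h/\Lambda})\le q$. Then
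\begin{align}\label{Eq:Main}
\W_h(\rho_k,\nu)\le2\chi e^{-\lambda hk/4}
+C\left(R\,\frac{\Es}{\sqrt h}\log\frac e{\lambda h}+\frac{\Ew+Mh\,\Es}{h\sqrt\lambda}\right)+2kq+\epsilon .
\end{align}
\end{theorem}

The tail probability $q$ is negligible for the two algorithms below. It can also be eliminated by grouping the steps into blocks.

\begin{theorem}\label{Thm:MS}
Assume {\bf (A1)}--{\bf (A3)}. Let $N,K$ be positive integers, $\tau=Nh$ and $k=NK$. Suppose that~\eqref{Eq:Step} holds with $(\tau,K)$ in place of $(h,k)$. Let $\nu(\cS^c)\le e^{-4\Lambda}/N$, and suppose that~\eqref{Eq:Local} holds on $\cS^{\sqrt\tau}$. Then, with $\delta=\Es/\sqrt h+\sqrt\tau\,\Ew/h$,
\[
\W_\tau(\rho_k,\nu)\le2\chi e^{-\lambda hk/4}
+C\left(R\,\delta\log\frac e{\lambda\tau}+\frac{\Ew/h+M\sqrt\tau\,\delta}{\sqrt\lambda}+K\Lambda\delta^2\right)+2\epsilon .
\]
\end{theorem}

The quantities $\tau$, $K$ and $\Lambda$ can be kept essentially fixed as $h\to0$. So if $\Ew=O(h^{p_1})$ and $\Es=O(h^{p_2})$ with $\frac12<p_2\le p_1-\frac12$, the bias term is $O(h^{p_2-1/2})$. This is the order that \citet{LZT22} obtain under contraction.

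In the corollaries, $\tilde O$ hides powers of $\log(2d\chi\Gamma/(\epsilon\lambda))$, so they are mainly of interest for a warm start.

\begin{corollary}\label{Cor:MLA}
Consider MLD with convex $f$, and assume {\bf (A1)}--{\bf (A3)}. With a suitable step size $h$, MLA~\eqref{Eq:MLA} reaches $\W_h(\rho_k,\nu)\le\epsilon$ after
\[
k=\tilde O\left(1+\Big(\frac{\bk^2}{\lambda}+\frac{M^2d}{\lambda^2}\Big)\frac1{\epsilon^2}\right)
\]
steps. In particular, suppose that smooth $f,\phi$ satisfy the assumptions of \citet{LTVW22}: in Euclidean norms, $A$ is $\sqrt\alpha$-Lipschitz into $\|\cdot\|_{\HS}$, and $g$ is $M$-Lipschitz and $m$-strongly monotone. Then, for every value of $\alpha$,
\[
k=\tilde O\left(\Big(\frac\alpha m+\frac{M^2}{m^2}\Big)\frac d{\epsilon^2}\right).
\]
\end{corollary}

For a more accurate algorithm we use one more derivative of the mirror map.
\begin{enumerate}
\item[{\bf (A4)}] Let $\sQ$ be $\nabla^4\phi^*$ in an orthonormal frame, and let $(\Tr\sQ)_{ij}=\sum_l\sQ_{ijll}$. At every point, $\|\sQ\|_{\HS}\le\kappa^2\sqrt d$ and $\|\Tr\sQ\|_{\HS}\le\kappa^2\sqrt d$.
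\end{enumerate}
The log-barrier of every bounded polytope satisfies {\bf (A4)} with $\kappa=5$; see Appendix~\ref{App:Examples}. To take a step from $y$, draw a Brownian motion $W$ and an independent time $\theta$ uniform on $[0,h]$. With $A=H(y)^{1/2}$ and $\sT=\sT(y)$, set
\begin{align}\label{Eq:Second}
\begin{split}
\hat y&=y-\theta g(y)+\sqrt2\,AW_\theta,\\
\bar Y&=y-h\,g(\hat y)+\sqrt2\,AW_h+\tfrac12A\Big(\sT[W_h]W_h-h\sum\nolimits_i\sT_ie_i\Big).
\end{split}
\end{align}
This combines the randomized midpoint rule of \citet{SL19} with the Milstein scheme without L\'evy areas of \citet{CMT04}.

\begin{corollary}\label{Cor:Second}
Consider MLD with convex $f$, and assume {\bf (A1)}--{\bf (A4)}. With a suitable step size $h$, the algorithm~\eqref{Eq:Second} reaches $\W_h(\rho_k,\nu)\le\epsilon$ after
\[
k=\tilde O\left(\Big(\frac\Gamma\lambda+\frac{M\sqrt\Gamma}{\lambda^{3/2}}\Big)\frac{\sqrt d}{\epsilon}\right)
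\]
steps.
\end{corollary}

\subsection{Discussion of result}

Under contraction the natural length scale of $\nu$ is $\beta^{-1/2}$, so the bracket in~\eqref{Eq:Classical} is the relative error. When $R=1$, the bias in~\eqref{Eq:Main} consists of the same two terms, up to a logarithm, and a cross term. Neither of the two terms can be improved by more than the logarithm; see Appendix~\ref{App:Examples}. The dimension appears explicitly only in $\Lambda$.

The uniform distribution, where $f=0$ and $M=0$, shows what Lemma~\ref{Lem:R} gains. Bounded errors that have mean zero in the dual space then cause a bias of order $\Es/\sqrt h$, with only a logarithmic dependence on the mixing time.

Corollary~\ref{Cor:MLA} shows that the condition $\alpha<m$ is not needed for sampling in $\tilde O(d/\epsilon^2)$ steps. It does not formally contain the theorem of \citet{LTVW22}, which bounds an untruncated distance, holds uniformly in time, and allows $\chi=\infty$.

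Corollary~\ref{Cor:Second} addresses their request for a discretization with better local errors. For the Newton Langevin Dynamics, where $\phi=f$ and $M=\lambda=1$, it gives the affine-invariant bound $\tilde O((1+\kappa^2)\sqrt d/\epsilon)$ under {\bf (A1)} and {\bf (A4)}. For constant $\kappa$ and $\epsilon$, its steps have local length about $d^{1/4}$ and leave the Dikin ellipsoid. This is why it matters that~\eqref{Eq:Step} has no polynomial factor of $d$.

Both corollaries apply to uniform and Gaussian distributions on a bounded polytope. For the uniform distribution with $n$ facets, Corollary~\ref{Cor:Second} gives $\tilde O(n\sqrt d/\epsilon)$ steps. Specialized polytope samplers need fewer iterations \citep{GSTY26}.

\section{Proof of main result}

As in weak error analysis \citep{TT90}, we write the global error as a sum of terms $u(\bar Y)-u(Z)$ with $u=P_tF$. The usual way to bound these terms is by uniform bounds on derivatives of $u$. We have only the $L^2(\nu)$ bound~\eqref{Eq:R}, and the iterates may be singular with respect to $\nu$. We therefore show that $u$ is nearly affine on a whole ball around a typical point, with an error that is small in $L^2(\nu)$. We then show by induction that the iterates stay close to points whose law has a bounded $L^2$ density. The way the errors are absorbed follows the method of \citet{Cordes56} for elliptic equations with rough coefficients.

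\subsection{Estimates for the diffusion}

The lemmas in this section are proved in Appendix~\ref{App:Lemmas}. Write $y\sim_ay'$ if $a^{-1}H(y)\preceq H(y')\preceq aH(y)$. In that case the local norms at $y$ and $y'$ of a tensor of order $j$ differ by a factor of at most $a^{j/2}$.

\begin{lemma}\label{Lem:Dikin}
If $\|y'-y\|_y\le1/(2\kappa)$, then $y'\sim_2y$. Moreover, suppose $H(z)=I$, $A=H^{1/2}$, $y\sim_8z$ and $\|y'-y\|\le1/(6\kappa)$. Then
\[
\|A(y')-A(y)\|_{\HS}\le C\kappa\|y'-y\|,\qquad\|g(y')-g(y)\|\le CM\|y'-y\|.
\]
\end{lemma}

By the first claim, all balls of a fixed radius in the Riemannian metric $H^{-1}$ are relatively compact, so this metric is complete. We use the following standard facts about complete weighted manifolds of finite measure \citep[Chapters 7 and 11]{Gri09}. The diffusion does not explode, $P_t$ has a density, $P_tF$ is smooth for $t>0$, and $\L$ is essentially self-adjoint on $C_c^\infty$. In particular~\eqref{Eq:R} extends by closure to $u=P_tF$. The spectral theorem and {\bf (A3)} then give
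\begin{align}\label{Eq:Spectral}
\|\nabla P_tF\|_{L^2}\le\frac{e^{-\lambda t/2}}{\sqrt t}\|F\|_{L^2},\qquad
\|\nabla^2P_tF\|_{L^2}\le\frac{Re^{-\lambda t/2}}{t}\|F\|_{L^2}.
\end{align}

\paragraph{Stability of the metric.}
Consider the following tensor fields $\Phi$, each with a bound $\|D\Phi(y)\|_y\le L_\Phi$:
\[
(\Phi,L_\Phi)=(H,\bk),\quad(g,M\sqrt d),\quad(\mathrm{id},\sqrt d),\quad\text{and, if {\bf (A4)} is assumed, }(\nabla^3\phi^*,\kappa^2\sqrt d).
\]

\begin{lemma}\label{Lem:Stable}
There is a universal $c_1>0$ with the following property. Let $\ell\ge1+\log d$, $t\le c_1/(\Gamma\ell)$ and $Y_0\sim\nu$. With probability at least $1-e^{-\ell}$, for all $s\le t$ and each of the fields $\Phi$,
\begin{align}\label{Eq:Stable}
Y_s\sim_2Y_0,\qquad\|\Phi(Y_s)-\Phi(Y_0)\|_{Y_0}\le CL_\Phi\sqrt{t\ell}.
\end{align}
Also, $\|g(Y_0)\|_{Y_0}\le C\ell\sqrt{\Gamma d}$ with probability at least $1-e^{-\ell}$.
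\end{lemma}

Now fix $h$ and $\Lambda$ as in~\eqref{Eq:Step}, and put
\[
\eta=e^{-\Lambda},\qquad r=\sqrt{h/\Lambda}.
\]
Call a path {\em stable} if it satisfies~\eqref{Eq:Stable} with $t=h$ and $\ell=4\Lambda$. Call a point $z$ {\em typical} if it satisfies the bound on $g$ in Lemma~\ref{Lem:Stable} with $\ell=4\Lambda$, and the solution from $z$ is stable with probability at least $1-\eta$. By Markov's inequality,
\begin{align}\label{Eq:Typical}
\nu(\text{not typical})\le\eta^3+\eta^4 .
\end{align}

\paragraph{Moving the starting point.}
The next lemma is a local version of the coupling by change of measure of \citet{ATW06} and \citet{Wang11}.

\begin{lemma}\label{Lem:Couple}
Let $z$ be typical, $\|v\|_z\le2r$ and $s\in\{h/2,h\}$. Let $Y$ solve~\eqref{Eq:SDE} from $z$ under $\P$. There are a probability measure $\Q\le C\,\P$, a process $Y'$ that solves~\eqref{Eq:SDE} from $z+v$ under $\Q$, and an event $\Omega$ with $\Q(\Omega^c)\le C\eta$, such that on $\Omega$:
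\[
Y\text{ is stable},\qquad\|Y'_t-Y_t\|_z\le2\|v\|_z\ \text{ for }t\le s,\qquad Y'_s=Y_s .
\]
\end{lemma}

\paragraph{Affine approximation.}
Let $F$ be bounded, $0<s\le h$ and $T>s$. Along the solution from $z$, let $w_t=(\nabla P_{T-t}F)(Y_t)$. Let $\sigma_0$ be the minimum of $s$ and the exit time of $Y$ from $\{y:y\sim_2z\}$. Define
\[
B_{T,s}(z)=\E_z\Big[\sup_{t\le\sigma_0}\|w_t-w_0\|_z^2\Big]^{1/2}+(Mh+\eta)\|w_0\|_z .
\]

\begin{lemma}\label{Lem:Affine}
We have
\begin{align}\label{Eq:B}
\|B_{T,s}\|_{L^2}\le C\left(\frac{R\sqrt h}{T-s}+\frac{Mh+\eta}{\sqrt{T-s}}\right)e^{-\lambda(T-s)/2}\|F\|_{L^2}.
\end{align}
If $z$ is typical, $\|v\|_z\le2r$ and $T\ge h$, then $u=P_TF$ satisfies
\begin{align}\label{Eq:Affine}
|u(z+v)-u(z)-\langle\nabla u(z),v\rangle|\le C\|v\|_z\,B_{T,h/2}(z)+C\eta\|F\|_\infty .
\end{align}
\end{lemma}

The function $B_{T,h/2}$ does not depend on $v$. So~\eqref{Eq:Affine} applies however the algorithm chooses its error.

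\subsection{Proof of Theorem~\ref{Thm:Main}: From local to global error}

We prove a slightly more flexible statement, which also allows stopping arguments.

\begin{proposition}\label{Prop:Main}
Assume {\bf (A1)}--{\bf (A3)} and~\eqref{Eq:Step}. Let $\Z$ be a set of typical points with $\nu(\Z^c)\le\eta^2$. Suppose that for each $y\in\Z^{2r}$ there are a coupling of $\bar Y\sim\Alg_h(y,\cdot)$ and $Z\sim P_h(y,\cdot)$, a random vector $\xi$, and an event $E$ such that
\[
\|\E\xi\|_y\le\Ew,\qquad\E\|\xi\|_y^2\le\Es^2,\qquad\P(E^c)\le q,
\]
and such that $\bar Y-Z=\xi$ and $\|\xi\|_y\le r$ on $E$. Then~\eqref{Eq:Main} holds.
\end{proposition}

Theorem~\ref{Thm:Main} follows by taking $\Z$ to be the typical points of $\cS$, $\xi=\bar Y-Z$ and $E=\{\|\xi\|_y\le r\}$.

\begin{proof}
Since $\W_h\le1$, we may assume $\lambda hk\ge1$ and $kq\le1$. Then $q\le\lambda h$. By~\eqref{Eq:Step}, also $\eta\le\lambda h\le1$.

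Let $Z_0=y_0$. Given the past, draw $(y_j,Z_j,\xi_j,E_j)$ from the coupling at $y_{j-1}$. If $y_{j-1}\notin\Z^{2r}$, use any coupling. Put
\[
\Z'=\{z\in\Z:P_h(z,\Z^c)\le\eta\},\qquad a_j=2+2\chi e^{-\lambda hj/4}.
\]
Stationarity and Markov's inequality give $\nu(\Z'^c)\le2\eta$. We construct events $G_0\supseteq G_1\supseteq\cdots$, where $G_j$ depends on the first $j$ steps and on auxiliary randomness, such that:
\begin{enumerate}
\item[(i)] on $G_j$, we have $Z_j\in\Z'$ and $\|y_j-Z_j\|_{Z_j}\le2r$;
\item[(ii)] the measure $\P(Z_j\in\cdot\,;G_j)$ has a $\nu$-density of $L^2$ norm at most $a_j$.
\end{enumerate}
We start with $G_0=\{y_0\in\Z'\}$, for which $\P(G_0^c)\le\chi\sqrt{2\eta}$. Suppose that $G_0,\dots,G_{n-1}$ have been constructed.

\medskip\noindent{\bf Step 1: The law of the next exact point.}
Let $1\le j\le n$. Condition on the first $j-1$ steps, on the event $G_{j-1}$, and write $z=Z_{j-1}$ and $y=y_{j-1}$. Apply Lemma~\ref{Lem:Couple} with $s=h$ and $v=y-z$, and let $\mu=\Q(Y'_h\in\cdot\cap\Z\,;\Omega)$. Then
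\begin{align}\label{Eq:Mu}
\mu\le P_h(y,\cdot),\qquad\mu\le C\,\P_z\big(Y_h\in\cdot\,;\ Y_t\sim_2z\text{ for all }t\le h\big).
\end{align}
Since $z\in\Z'$, the mass of $\mu$ is at least $1-C\eta$. Using an auxiliary uniform variable, we obtain an event $\Omega_j$ on which $Z_j$ has conditional sub-probability law $\mu$.

Let $\bar E_j=E_j\cap\Omega_j$. Its conditional probability is at least $1-q-C\eta$. On $\bar E_j$ the point $Z_j$ is typical and $Z_j\sim_2z\sim_2y$, so
\begin{align}\label{Eq:Close}
\|y_j-Z_j\|_{Z_j}\le2\|\xi_j\|_y\le2r.
\end{align}
Our construction will always have $G_j\subseteq G_{j-1}\cap\bar E_j$.

\medskip\noindent{\bf Step 2: Telescoping.}
Let $F\ge0$ be bounded and let $u_j=P_{(n-j)h}F\ge0$. For $1\le j\le n-1$ define
\[
\mathrm{err}_j=\E[u_j(y_j)-u_j(Z_j)\,;G_{j-1}\cap\bar E_j].
\]
Because $Z_{j+1}$ has conditional law $P_h(y_j,\cdot)$ and $u_j\ge0$,
\[
\E[u_{j+1}(Z_{j+1});G_j]=\E[u_j(y_j);G_j]\le\E[u_j(Z_j);G_{j-1}]+\mathrm{err}_j .
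\]
Also $\E[u_1(Z_1);G_0]\le\E[u_0(y_0)]$. Summing and using {\bf (A3)},
\begin{align}\label{Eq:Telescope}
\E[F(Z_n);G_{n-1}]\le\E_\nu F+\chi e^{-\lambda hn}\|F\|_{L^2}+\sum_{j=1}^{n-1}\mathrm{err}_j .
\end{align}

\medskip\noindent{\bf Step 3: One error term.}
Let $i=n-j\ge1$, and condition as in Step 1. On $\bar E_j$, \eqref{Eq:Affine} and~\eqref{Eq:Close} give
\begin{align*}
u_j(y_j)-u_j(Z_j)\le{}&\langle\nabla u_{j-1}(z),\xi_j\rangle+C\eta\|F\|_\infty\\
&+C\|\xi_j\|_y\Big(\|\nabla u_j(Z_j)-\nabla u_{j-1}(z)\|_z+B_{ih,h/2}(Z_j)\Big).
\end{align*}
The vector $\nabla u_{j-1}(z)$ is fixed by the conditioning, and $\|\E[\xi_j;\bar E_j]\|_y\le\Ew+\Es\sqrt{q+C\eta}$. For the second line we use Cauchy--Schwarz and~\eqref{Eq:Mu}. The conditional expectation over $\bar E_j$ is therefore at most $C$ times
\[
\big(\Ew+\Es\sqrt{q+\eta}\big)\|\nabla u_{j-1}(z)\|_z+\Es\Big(B_{(i+1)h,h}(z)+\big(P_hB_{ih,h/2}^2(z)\big)^{1/2}\Big)+\eta\|F\|_\infty .
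\]
We integrate over $z$ using (ii). By~\eqref{Eq:Spectral}, \eqref{Eq:B} and the invariance of $\nu$,
\[
\mathrm{err}_j\le a_{j-1}b_{n-j}\|F\|_{L^2}+C\eta\|F\|_\infty,
\]
where
\[
b_i=Ce^{-\lambda hi/2}\left(\frac{R\,\Es}{i\sqrt h}+\frac{\Ew+\Es(Mh+\sqrt{q+\eta})}{\sqrt{ih}}\right).
\]
We have $\sum_{i\ge1}e^{-\lambda hi/4}/i\le C\log(e/\lambda h)$ and $\sum_{i\ge1}e^{-\lambda hi/4}/\sqrt{ih}\le C/(h\sqrt\lambda)$. Since $q+\eta\le2\lambda h$,
\[
\gamma:=\sum_{i\ge1}b_i\,e^{\lambda h(i+1)/4}\le C\left(R\,\frac{\Es}{\sqrt h}\log\frac e{\lambda h}+\frac{\Ew+Mh\,\Es}{h\sqrt\lambda}\right).
\]
If $\gamma>\frac12$ then~\eqref{Eq:Main} is trivial, so assume $\gamma\le\frac12$. As $a_{n-i-1}\le a_ne^{\lambda h(i+1)/4}$, \eqref{Eq:Telescope} becomes
\begin{align}\label{Eq:Key}
\E[F(Z_n);G_{n-1}]\le\E_\nu F+\big(\chi e^{-\lambda hn}+\gamma a_n\big)\|F\|_{L^2}+Cn\eta\|F\|_\infty .
\end{align}
The right-hand side is at most $a_n\|F\|_{L^2}+Cn\eta\|F\|_\infty$.

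\medskip\noindent{\bf Step 4: Closing the induction.}
Let $p$ be the $\nu$-density of $\P(Z_n\in\cdot\,;G_{n-1})$. If $\|p\|_{L^2}\le a_n$, put $t=\infty$. Otherwise choose $t$ with $\|\min\{p,t\}\|_{L^2}=a_n$, and take $F=\min\{p,t\}$ in the last bound. This gives
\[
a_n^2+t\,\E_\nu(p-t)_+\le a_n^2+Cn\eta\,t .
\]
In both cases $\E_\nu(p-t)_+\le Cn\eta$.

Toss a coin that succeeds with probability $\min\{1,t/p(Z_n)\}$. Let $G_n$ be the event that $G_{n-1}\cap\bar E_n$ holds, the coin succeeds, and $Z_n\in\Z'$. Then (i) holds by~\eqref{Eq:Close}, and (ii) holds because the density is at most $\min\{p,t\}$. Moreover
\[
\P(G_{n-1}\setminus G_n)\le q+Cn\eta+a_n\sqrt{2\eta}.
\]
This completes the construction, and $\P(G_k^c)\le kq+Ck^2\chi\sqrt\eta$.

\medskip\noindent{\bf Step 5: Conclusion.}
Take $n=k$ and let $F$ range over indicator functions in~\eqref{Eq:Key}. The total variation distance between the law of $Z_k$ and $\nu$ is at most
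\[
2\chi e^{-\lambda hk/4}+2\gamma+Ck\eta+\P(G_k^c).
\]
By~\eqref{Eq:Close}, $\E\min\{1,\|y_k-Z_k\|_{Z_k}/\sqrt h\}\le2\Es/\sqrt h+\P(G_k^c)$. Coupling $Z_k$ maximally with $\nu$ shows that $\W_h(\rho_k,\nu)$ is at most the sum of these two bounds. Finally, $Ck^2\chi\sqrt\eta\le\epsilon$ by~\eqref{Eq:Step}.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:MS}: Removing the tail condition}

We apply Proposition~\ref{Prop:Main} to $\Alg_h^N$, viewed as an algorithm with step size $\tau$. Thus $r=\sqrt{\tau/\Lambda}$, and typical points are defined with $\tau$ in place of $h$. Let $\Z$ be the set of typical $z$ with $\P_z(Y_{jh}\in\cS\text{ for all }0\le j<N)\ge1-\eta$. By~\eqref{Eq:Typical} and Markov's inequality, $\nu(\Z^c)\le2\eta^3+\eta^4\le\eta^2$.

Let $z\in\Z$ and $\|y-z\|_z\le2r$. Choose coordinates with $H(z)=I$, take $A=H^{1/2}$, and let $X$ solve~\eqref{Eq:SDE} from $y$. Call $X$ {\em regular up to time $t$} if two conditions hold:
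\begin{itemize}
\item $X_s\sim_4z$ for all $s\le t$;
\item each $X_{jh}$ with $jh\le t$ and $j<N$ is within $4r$ of a point $z'\in\cS$ with $z'\sim_2z$.
\end{itemize}
By Lemmas~\ref{Lem:Dikin} and~\ref{Lem:Couple}, $X$ is regular up to time $\tau$ with probability at least $1-C\eta$.

We couple the iterates $y_0=y,y_1,\dots,y_N$ to $X$ as follows. On $[jh,(j+1)h]$, run a solution $X'$ from $y_j$ with the Brownian motion of $X$. Given its endpoint $Z_{j+1}$, draw $y_{j+1}$ from the conditional law in the coupling~\eqref{Eq:Local}. Put $\Delta_j=y_j-X_{jh}$.

Say that step $j+1$ is {\em interrupted} at the first time in the step at which $X_t\not\sim_4z$ or $\|X'_t-X_t\|>2\|\Delta_j\|$, if there is one. Call step $j+1$ {\em active} if all earlier steps were active and uninterrupted, $X$ is regular up to time $jh$, and $\|\Delta_j\|\le r/2$. This is decided at time $jh$. In an active step, $y_j\sim_8z$ and $y_j\in\cS^{Cr}\subseteq\cS^{\sqrt\tau}$, so~\eqref{Eq:Local} applies.

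Let $\zeta_{j+1}$ be the increment of $X'-X$ during the step, stopped at the interruption. By Lemma~\ref{Lem:Dikin}, conditionally on the past of an active step,
\[
\|\E\zeta_{j+1}\|\le CMh\|\Delta_j\|,\qquad\E\|\zeta_{j+1}\|^2\le C\Gamma h\|\Delta_j\|^2 .
\]
Define $\hat\Delta_0=0$. Let $\hat\Delta_{j+1}=\hat\Delta_j+\zeta_{j+1}+y_{j+1}-Z_{j+1}$ in an active step, and $\hat\Delta_{j+1}=\hat\Delta_j$ otherwise. Then $\hat\Delta_j=\Delta_j$ at the start of each active step. Expanding the square gives
\[
\E\|\hat\Delta_{j+1}\|^2\le\Big(1+C\Gamma h+\frac1N\Big)\E\|\hat\Delta_j\|^2+C\Es^2+CN\Ew^2 .
\]
Since $\Gamma Nh\le1$, it follows that
\begin{align}\label{Eq:Block}
\max_{j\le N}\E\|\hat\Delta_j\|^2\le C\tau\delta^2,\qquad\|\E\hat\Delta_N\|\le C\tau\big(\Ew/h+M\sqrt\tau\,\delta\big).
\end{align}

Take $\xi=\hat\Delta_N$. Let $E$ be the event that all $N$ steps are active and uninterrupted and that $\|\xi\|\le r/2$. On $E$ we have $\xi=y_N-X_\tau$ and $\|\xi\|_y\le r$.

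If $E$ fails, then $X$ is not regular, or $\|X'-X\|$ doubles in an active step before any other interruption, or $\|\xi\|>r/2$. By Lemma~\ref{Lem:Dikin} and the martingale inequality~\eqref{Eq:Vector} below, the second possibility has probability at most $2N\exp(-cN/(\kappa^2\tau))\le C\eta$. By~\eqref{Eq:Block}, the third has probability at most $C\Lambda\delta^2$. Proposition~\ref{Prop:Main}, with $q=C\eta+C\Lambda\delta^2$ and the errors in~\eqref{Eq:Block}, now gives the theorem. \qed

\medskip
The two corollaries follow by computing local errors; see Appendix~\ref{App:Local}.

\section{Discussion}

Several questions remain. Our bounds hold for a prescribed number of steps, because the proof discards rare events instead of showing that the algorithm recovers from them. It would be useful to know which additional conditions give bounds that are uniform in time, or bounds in an untruncated Wasserstein distance.

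Reversibility is used in Lemma~\ref{Lem:R}, in~\eqref{Eq:Spectral} and in Lemma~\ref{Lem:Stable}, and ellipticity is used throughout. An extension to underdamped dynamics would need substitutes for both.

Finally, a Poincar\'e inequality gives a mixing time proportional to $\log\chi$, which is typically of order $d$ for a cold start. Under a log-Sobolev inequality one may hope for $\log\log\chi$. This seems to require a version of~\eqref{Eq:R} in $L^p$ for $p\ne2$ with constants independent of the dimension.

\appendix

\section{Proofs of Lemmas}\label{App:Lemmas}

We use two standard bounds for a martingale $N_t=\int_0^t\sum_iJ_i\,dW^i$; compare \citet{Pin94} and \citet{Tropp11}. If the $J_i$ take values in a Euclidean space and $\sum_i\|J_i\|^2\le L^2$, then
\begin{align}\label{Eq:Vector}
\P\Big(\sup_{t\le s}\|N_t\|\ge x\Big)\le2e^{-x^2/(2L^2s)}.
\end{align}
If the $J_i$ are symmetric $d\times d$ matrices and $\sum_iJ_i^2\preceq L^2I$, then
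\begin{align}\label{Eq:Matrix}
\P\Big(\sup_{t\le s}\|N_t\|_{\mathrm{op}}\ge x\Big)\le2d\,e^{-x^2/(2L^2s)}.
\end{align}
Indeed, by It\^o's formula, $e^{-a^2L^2t/2}\cosh(a\|N_t\|)$ and $e^{-a^2L^2t/2}\Tr e^{aN_t}$ are supermartingales in the two cases, for every real $a$.

\subsection{Proof of Lemma~\ref{Lem:R}: Second derivatives}

We sum over repeated indices and write $u_i=\partial_iu$. By reversibility,
\[
\|\L u\|_{L^2}^2=-\E_\nu[H^{ij}u_i\,\partial_j\L u].
\]
Substitute
\begin{align}\label{Eq:Commute}
\partial_j\L u=\L u_j+(\partial_jH^{ab})u_{ab}-(\partial_jg^a)u_a ,
\end{align}
and integrate the term containing $\L u_j$ by parts. With $p=H^{1/2}\nabla u$ and $U=H^{1/2}\nabla^2u\,H^{1/2}$, the result is
\[
\|\L u\|_{L^2}^2=\E_\nu\Big[\|U\|_{\HS}^2+\big((\sT_l)_{ij}-(\sT_i)_{jl}\big)p_iU_{jl}+\langle\nabla u,Dg\,H\nabla u\rangle\Big].
\]

For MLD the middle term vanishes because $\sT$ is a symmetric tensor, and $Dg\,H=\nabla^2f$. So $R=1$ when $f$ is convex. This case is a form of the classical Bochner identity for vector fields, and it is also used by \citet{WWZ26}.

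In general, {\bf (A1)} bounds the middle term in absolute value by $2\kappa\|p\|\|U\|_{\HS}\le\frac12\|U\|_{\HS}^2+2\kappa^2\|p\|^2$, and {\bf (A2)} bounds the last term by $M\|p\|^2$. It remains to use $\|\nabla u\|_{L^2}^2\le\|\L u\|_{L^2}^2/\lambda$, which follows from {\bf (A3)}. \qed

\subsection{Proof of Lemma~\ref{Lem:Dikin}: Nearby points}

Let $v=y'-y\ne0$ and $n(t)=\|v\|_{y+tv}$. By {\bf (A1)}, $|(n^2)'|\le\kappa n^3$, so $n(t)\le n(0)/(1-\kappa n(0)t/2)$. For any $w\ne0$, the derivative of $\log\langle w,H(y+tv)w\rangle$ is at most $\kappa n(t)$ in absolute value. Integrating gives $y'\sim_ay$ with $a=(1-\kappa n(0)/2)^{-2}\le16/9$.

In the second claim, the whole segment from $y$ to $y'$ therefore satisfies $\sim_{16}z$. Integrating {\bf (A1)} and {\bf (A2)} along it gives the bound on $g$, and also $\|H(y')-H(y)\|_{\HS}\le C\kappa\|v\|$. The matrix $J=A(y')-A(y)$ solves $A(y')J+JA(y)=H(y')-H(y)$. Both square roots are at least $I/4$, so $\|J\|_{\HS}\le2\|H(y')-H(y)\|_{\HS}$. \qed

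\subsection{Proof of Lemma~\ref{Lem:Stable}: Stability of the metric}

We use the forward--backward decomposition of \citet{LZ88}, which avoids any bound on $\L\Phi$. For an interval $[a,b]$ put
\[
N=\Phi(Y_b)-\Phi(Y_a)-\int_a^b\L\Phi(Y_s)\,ds,\qquad\hat N=\Phi(Y_a)-\Phi(Y_b)-\int_a^b\L\Phi(Y_s)\,ds .
\]
Then $N=\sqrt2\int_a^bD\Phi[A\,dW]$. The variable $\hat N$ is the same functional of the time-reversed path, which has the same law. Also
\begin{align}\label{Eq:LZ}
\Phi(Y_b)-\Phi(Y_a)=\tfrac12(N-\hat N),\qquad\int_a^b\L\Phi(Y_s)\,ds=-\tfrac12(N+\hat N).
\end{align}

Call $[a,b]$ {\em tame} if $Y_s\sim_4Y_{s'}$ for all $s,s'\in[a,b]$. On this event, $N$ equals the stochastic integral stopped when $Y$ leaves $\{y:y\sim_4Y_a\}$. In the local norm at $Y_a$, the stopped integral satisfies~\eqref{Eq:Vector} with $L=CL_\Phi$.

For $\Phi=H$ and $A=H^{1/2}$, its normalized integrands are $\sqrt2\,V\sT_iV^\top$, where $V=H(Y_a)^{-1/2}H(Y_s)^{1/2}$ has operator norm at most $2$. By {\bf (A1)}, the sum of their squares is at most $32\kappa^2I$. So~\eqref{Eq:Matrix} also applies, with $L=C\kappa$. The same statements hold for $\hat N$ in the norm at $Y_b$.

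Let $x_j=\sqrt{2^{-j}t(\ell+j)}$. Take a union bound over $j\ge0$ and over the $2^j$ dyadic subintervals of $[0,t]$ of level $j$. Outside an event of probability $e^{-\ell}$, every tame dyadic interval $[a,b]$ of level $j$ satisfies
\begin{align}\label{Eq:Dyadic}
\|N\|_{Y_a}+\|\hat N\|_{Y_a}\le CL_\Phi x_j,\qquad
\big\|H(Y_a)^{-1/2}H(Y_b)H(Y_a)^{-1/2}-I\big\|_{\mathrm{op}}\le C\kappa x_j .
\end{align}
Note that $\sum_jx_j\le C\sqrt{t\ell}$ and $\kappa\sqrt{t\ell}\le\sqrt{c_1}$.

We claim that then every dyadic interval is tame. By continuity of the path, this holds at all sufficiently fine levels. Suppose it holds at all levels greater than $j$, and let $[a,b]$ have level $j$. Any dyadic time $s\in[a,b]$ is reached from $a$ using at most two intervals of each finer level. Multiplying the bounds in~\eqref{Eq:Dyadic} gives $Y_s\sim_2Y_a$ if $c_1$ is small. By continuity this holds for all $s\in[a,b]$, so $[a,b]$ is tame. This proves the claim.

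The case $j=0$ gives $Y_s\sim_2Y_0$. The same chaining, with~\eqref{Eq:LZ} and~\eqref{Eq:Dyadic}, gives the rest of~\eqref{Eq:Stable}.

For the last assertion take $t=c_1/(\Gamma\ell)$. With $\Phi=\mathrm{id}$ we have $\L\Phi=-g$, so~\eqref{Eq:LZ} gives $\|\int_0^tg(Y_s)\,ds\|_{Y_0}\le C\sqrt{dt\ell}$. Together with~\eqref{Eq:Stable} for $\Phi=g$, this yields
\[
\|g(Y_0)\|_{Y_0}\le C\sqrt{d\ell/t}+CM\sqrt{dt\ell}\le C\ell\sqrt{\Gamma d}.
\]
\qed

\subsection{Proof of Lemma~\ref{Lem:Couple}: Moving the starting point}

Choose coordinates with $H(z)=I$ and take $A=H^{1/2}$. The case $v=0$ is trivial. Let $Y'_0=z+v$ and
\[
dY'_t=-g(Y'_t)\,dt+\sqrt2\,A(Y'_t)\,(dW_t-\vartheta_t\,dt),
\]
where
\[
V_t=\frac{Y'_t-Y_t}{s-t},\qquad\vartheta_t=\frac{A(Y'_t)^{-1}V_t}{\sqrt2}\,\mathbf 1_{t<\sigma}.
\]
Here $\sigma$ is the first time before $s$ at which $Y_t\not\sim_2z$, or $\|V_t\|>2\|v\|/s$, or $\int_0^t\langle\vartheta,dW\rangle>C_2$. We set $\sigma=s$ if there is no such time. The universal constant $C_2$ is chosen below.

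Before $\sigma$ we have $\|Y'_t-Y_t\|\le2\|v\|(s-t)/s\le4r$, so Lemma~\ref{Lem:Dikin} applies and $Y'_t\sim_4z$. If $\sigma=s$, then $Y'_s=Y_s$. The added drift cancels in the equation for $V$:
\[
dV_t=\frac{-(g(Y'_t)-g(Y_t))\,dt+\sqrt2\,(A(Y'_t)-A(Y_t))\,dW_t}{s-t}.
\]
Its drift is at most $CM\|V_0\|$, and its diffusion coefficient has Hilbert--Schmidt norm at most $C\kappa\|V_0\|$. By~\eqref{Eq:Step} and~\eqref{Eq:Vector}, the second stopping rule applies with probability at most $2\exp(-c/(\kappa^2s))\le\eta$.

Next, $\int_0^s\|\vartheta_t\|^2dt\le C\|v\|^2/h\le C/\Lambda$. So the third rule applies with probability at most $\eta$ when $C_2$ is large. Since $z$ is typical, the event $\Omega=\{\sigma=s,\ Y\text{ stable}\}$ has $\P(\Omega^c)\le3\eta$.

Define
\[
\Xi=\exp\Big(\int_0^s\langle\vartheta,dW\rangle-\frac12\int_0^s\|\vartheta\|^2dt\Big),\qquad\Q=\Xi\,\P .
\]
Then $\Xi\le e^{C_2}$. By Girsanov's theorem, $W'=W-\int\vartheta\,dt$ is a Brownian motion under $\Q$, so $Y'$ solves~\eqref{Eq:SDE} under $\Q$. This proves the lemma. For later use we record that
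\begin{align}\label{Eq:Chi}
\E(\Xi-1)^2\le\exp(C\|v\|^2/h)-1\le C\|v\|^2/h .
\end{align}
\qed

\subsection{Proof of Lemma~\ref{Lem:Affine}: Affine approximation}

Write $u(t,\cdot)=P_{T-t}F$, so that $(\partial_t+\L)u=0$.

\paragraph{The $L^2$ bound.}
By It\^o's formula and~\eqref{Eq:Commute}, $dw_t=\sqrt2\,\nabla^2u\,A\,dW_t+\omega_t\,dt$, where
\[
\langle\omega_t,v\rangle=-\Tr(DH[v]\,\nabla^2u)+\langle Dg\,v,\nabla u\rangle .
\]
Hence $\|\omega_t\|_{Y_t}\le\kappa\|\nabla^2u\|_{Y_t}+M\|\nabla u\|_{Y_t}$. Before $\sigma_0$ the local norms at $Y_t$ and $Y_0$ are comparable. Take $Y_0\sim\nu$. Doob's inequality and stationarity give
\[
\E\sup_{t\le\sigma_0}\|w_t-w_0\|_{Y_0}^2\le C\int_0^s\Big((1+\kappa^2s)\|\nabla^2u(t,\cdot)\|_{L^2}^2+M^2s\|\nabla u(t,\cdot)\|_{L^2}^2\Big)dt .
\]
Since $\kappa^2s\le1$, \eqref{Eq:B} follows from~\eqref{Eq:Spectral}.

\paragraph{The pointwise bound.}
Use the construction in the proof of Lemma~\ref{Lem:Couple} with $s=h/2$, and note that $\sigma\le\sigma_0$. We may assume $B_{T,s}(z)<\infty$.

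Optional stopping gives $u(0,z)=\E\,u(\sigma,Y_\sigma)$ and $u(0,z+v)=\E_\Q\,u(\sigma,Y'_\sigma)$. Since $Y'_\sigma=Y_\sigma$ on $\Omega$,
\[
\big|u(0,z+v)-u(0,z)-\E[(\Xi-1)\,u(\sigma,Y_\sigma)]\big|\le C\eta\|F\|_\infty .
\]
Let $N=\sqrt2\int_0^\sigma A(Y_t)\,dW_t$. By It\^o's formula,
\[
u(\sigma,Y_\sigma)=u(0,z)+\langle w_0,N\rangle+\sqrt2\int_0^\sigma\langle w_t-w_0,A(Y_t)\,dW_t\rangle .
\]
Multiply by $\Xi-1$ and take expectations. The first term contributes $0$. By~\eqref{Eq:Chi} and the It\^o isometry, the third contributes at most $C\|v\|B_{T,s}(z)$ in absolute value. The second contributes $\langle w_0,\E_\Q N\rangle$.

To compute $\E_\Q N$, let $N'=\sqrt2\int_0^\sigma A(Y'_t)\,dW'_t$, which has mean zero under $\Q$. Subtracting the equations for $Y$ and $Y'$ gives
\[
N-N'=v-(Y'_\sigma-Y_\sigma)-\int_0^\sigma\big(g(Y'_t)-g(Y_t)\big)\,dt .
\]
The middle term has norm at most $2\|v\|$ and vanishes on $\Omega$. The integral has norm at most $CMh\|v\|$. Therefore $\|\E_\Q N-v\|\le C(Mh+\eta)\|v\|$, which proves~\eqref{Eq:Affine}. \qed

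\section{Local Errors of Two Mirror Langevin Algorithms}\label{App:Local}

We apply Proposition~\ref{Prop:Main} with $\Z$ equal to the set of all typical points, and with $R=1$. In this appendix $\lesssim$ hides a factor $C\Lambda^C$, and $\|\cdot\|_\Lambda$ is the $L^\Lambda(\P)$ norm of a Euclidean or Hilbert--Schmidt norm. Stochastic integrals are bounded in this norm by the Burkholder--Davis--Gundy inequality, whose constant is $C\sqrt\Lambda$ in every dimension. By Markov's inequality, $\P(\|\xi\|>e\|\xi\|_\Lambda)\le\eta$.

Fix $y\in\Z^{2r}$ and choose coordinates with $H(y)=I$. By Lemma~\ref{Lem:Dikin}, $\|g(y)\|\lesssim\sqrt{\Gamma d}$. By Lemma~\ref{Lem:Couple}, with probability at least $1-C\eta$ the solution $Y$ from $y$ stays within $Cr$ of a stable path. In that case, for $t\le h$,
\begin{align}\label{Eq:Near}
Y_t\sim_8y,\qquad\|\Phi(Y_t)-\Phi(y)\|_y\le CL_\Phi\sqrt{h\Lambda}\quad\text{for each field }\Phi .
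\end{align}
Let $\sigma$ be the minimum of $h$ and the first time at which~\eqref{Eq:Near} fails.

In both proofs we take $k=\lceil4(\lambda h)^{-1}\log(2\chi/\epsilon)\rceil$ and let $\Lambda$ be a large multiple of $\log(2d\chi\Gamma/(\epsilon\lambda))$. We obtain $\W_h(\rho_k,\nu)\le C\epsilon$, and then rescale $\epsilon$.

\subsection{Proof of Corollary~\ref{Cor:MLA}}

We may assume $\kappa\le\bk$. Take $A=H^{1/2}$ and
\[
\xi=\int_0^\sigma(g(Y_t)-g(y))\,dt-\sqrt2\int_0^\sigma(A(Y_t)-I)\,dW_t .
\]
On $\{\sigma=h\}$ this is the one-step error of MLA. Since $\|A-I\|_{\HS}\le\|H-I\|_{\HS}$, \eqref{Eq:Near} gives
\[
\|\E\xi\|\lesssim M\sqrt d\,h^{3/2},\qquad\|\xi\|_\Lambda\lesssim\bk h+M\sqrt d\,h^{3/2}.
\]
Choose
\[
h=\Lambda^{-C_3}\min\left\{\frac{\epsilon^2}{\bk^2+M^2d/\lambda},\ \frac1\lambda\right\}
\]
with $C_3$ a large constant. Then~\eqref{Eq:Step} holds and $e\|\xi\|_\Lambda\le r$. So $E=\{\sigma=h,\ \|\xi\|\le r\}$ gives $q\le C\eta$. Using $\bk\le\kappa\sqrt d$ and $\Gamma h\le1$, the bias term in~\eqref{Eq:Main} is $\lesssim\sqrt h\,(\bk+M\sqrt{d/\lambda})$, which is at most $\epsilon$. This proves the first claim.

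Now take the assumptions of \citet{LTVW22}. The matrix $Dg=\nabla^2f\,H^{-1}$ has real eigenvalues, and they lie in $[m,M]$. So $m\nabla^2\phi\preceq\nabla^2f\preceq M\nabla^2\phi$. This gives {\bf (A2)}, and it gives {\bf (A3)} with $\lambda=m$ by the inequality of \citet{BL76}. The next lemma gives {\bf (A1)} and completes the proof. \citet[Proposition 2.1]{WWZ26} prove a bound of the same order for the smaller quantity $\kappa$.

\begin{lemma}
For MLD, if $A$ is $\sqrt\alpha$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_{\HS}$, then $\bk^2\le12\alpha d$.
\end{lemma}

\begin{proof}
By continuity of $DH$, it is enough to consider a point where $A$ is differentiable. Rotate the coordinates so that $H=\operatorname{diag}(\mu_1,\dots,\mu_d)$ there. Write $A=H^{1/2}O$ with $OO^\top=I$.

Fix $l$ and let $J=(\partial_lA)O^\top$, so that $\|J\|_{\HS}^2\le\alpha$. From $\partial_lH=JH^{1/2}+H^{1/2}J^\top$ we get
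\[
(\sT_l)_{ij}=J_{ij}\sqrt{\mu_l/\mu_i}+J_{ji}\sqrt{\mu_l/\mu_j}.
\]
So the sum of $(\sT_l)_{ij}^2$ over the pairs $(i,j)$ with $\mu_i,\mu_j\ge\mu_l$ is at most $4\alpha$. The tensor is symmetric, and in every triple of indices one has the smallest eigenvalue. Summing over $l$ and over the three positions of that index gives $12\alpha d$.
\end{proof}

\subsection{Proof of Corollary~\ref{Cor:Second}}

Following \citet{CMT04}, we drive the diffusion with a parallel frame. For a matrix $U$ with $UU^\top=H(Y)$, let $\sS$ and $\sQ$ be the tensors $\nabla^3\phi^*(Y)$ and $\nabla^4\phi^*(Y)$ with $U$ applied to every argument. Start from $(Y_0,U_0)=(y,I)$ and solve
\begin{align*}
dY&=-g(Y)\,dt+\sqrt2\,U\,dW,\\
dU&=-\tfrac1{\sqrt2}\,U\sS[dW]+U\Big(\tfrac12\sS[U^{-1}g]+\tfrac34\sum\nolimits_i\sS_i^2-\tfrac12\Tr\sQ\Big)dt .
\end{align*}
The second equation is the It\^o form of $dU=-\frac12H\,\nabla^3\phi^*[\circ\,dY]\,U$, which preserves $U^\top\nabla^2\phi^*(Y)\,U=I$. Thus $UU^\top=H(Y)$ at all times, and $Y$ has the law of MLD. We write $\sS^0=-\sT(y)$ for the initial value of $\sS$.

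\paragraph{The frame.}
All processes in this paragraph are stopped at $\sigma$. Then $U$ and $U^{-1}$ have bounded operator norms, and $\|g(Y_t)\|\lesssim\sqrt{\Gamma d}$. By {\bf (A1)} and {\bf (A4)}, the drift of $U$ has Hilbert--Schmidt norm $\lesssim\Gamma\sqrt d$. Hence
\[
\|U_t-I\|_\Lambda\lesssim\sqrt{\Gamma dh}.
\]
The diffusion coefficient of $U$ is a multiple of the tensor $e\mapsto U\sS[e]=H\,\nabla^3\phi^*[Ue]\,U$. By~\eqref{Eq:Near}, replacing $\nabla^3\phi^*(Y_t)$ in it by $\sS^0$ costs $\lesssim\kappa^2\sqrt{dh}$ in Hilbert--Schmidt norm.

By {\bf (A1)}, applying a matrix $J$ to one index of $\sS^0$ gives a tensor of norm at most $\kappa\|J\|_{\HS}$. So replacing $H$ and the two copies of $U$ by $I$ costs at most $C\kappa(\|H-I\|_{\HS}+\|U-I\|_{\HS})$. Altogether $\|U_t\sS-\sS^0\|_\Lambda\lesssim\Gamma\sqrt{dh}$, and therefore
\begin{align}\label{Eq:Frame}
\big\|U_t-I+\tfrac1{\sqrt2}\sS^0[W_t]\big\|_\Lambda\lesssim\Gamma\sqrt d\,h .
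\end{align}

\paragraph{The local errors.}
Run~\eqref{Eq:Second} with the same $W$. Choose
\[
h=\frac{\Lambda^{-C_3}\,\epsilon}{\sqrt d\,\big(\Gamma+M\sqrt{\Gamma/\lambda}\big)}
\]
with $C_3$ large, so that~\eqref{Eq:Step} holds. We have
\[
\hat y-Y_\theta=\int_0^\theta(g(Y_t)-g(y))\,dt-\sqrt2\int_0^\theta(U_t-I)\,dW_t ,
\]
so $\|(\hat y-Y_\theta)\mathbf 1_{\sigma=h}\|_\Lambda\lesssim\sqrt{\Gamma d}\,h$. The event $E'=\{\sigma=h,\ \|\hat y-Y_\theta\|\le1/(6\kappa)\}$ thus has probability at least $1-C\eta$.

Since $\sS^0$ is symmetric, $\int_0^h\sS^0[W_t]\,dW_t=\frac12(\sS^0[W_h]W_h-h\sum_i\sS^0_ie_i)$. So on $E'$ the error $\bar Y-Y_h$ equals
\begin{align*}
\xi:={}&\Big(\int_0^hg(Y_{t\wedge\sigma})\,dt-h\,g(Y_{\theta\wedge\sigma})\Big)+h\big(g(Y_\theta)-g(\hat y)\big)\mathbf 1_{E'}\\
&-\sqrt2\int_0^\sigma\Big(U_t-I+\tfrac1{\sqrt2}\sS^0[W_t]\Big)dW_t .
\end{align*}
The first term has mean zero, by averaging over $\theta$, and has norm $\lesssim M\sqrt d\,h^{3/2}$. The second has $L^\Lambda$ norm $\lesssim M\sqrt{\Gamma d}\,h^2$ by Lemma~\ref{Lem:Dikin}. The third has mean zero and is bounded using~\eqref{Eq:Frame}. Hence
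\[
\|\E\xi\|\lesssim M\sqrt{\Gamma d}\,h^2,\qquad\|\xi\|_\Lambda\lesssim\Gamma\sqrt d\,h^{3/2}.
\]
Again $e\|\xi\|_\Lambda\le r$, so $E=E'\cap\{\|\xi\|\le r\}$ gives $q\le C\eta$. The bias term in~\eqref{Eq:Main} is $\lesssim h\sqrt d\,(\Gamma+M\sqrt{\Gamma/\lambda})$, which is at most $\epsilon$. \qed

\section{Examples}\label{App:Examples}

\paragraph{The Ornstein--Uhlenbeck process.}
Let $d=1$, $H=1$, $g(y)=\lambda y$ and $\lambda h\le1$. This is MLD with $R=1$. The functions $\frac12\cos(\sqrt\lambda y)$ and $\frac12\sin(\sqrt\lambda y)$ change by at most $\min\{1,|y-z|/\sqrt h\}$ between $y$ and $z$, so they give lower bounds on $\W_h$.

First multiply the noise of the exact transition by $1+\delta$, where $0<\delta\le1$. Then $\Ew=0$, $\Es\le\delta\sqrt{2h}$, and the limiting law is $\mathcal N(0,(1+\delta)^2/\lambda)$. Testing with the cosine gives $\W_h\ge c\,\Es/\sqrt h$.

Next add a constant $\Ew\le h\sqrt\lambda$ to the exact transition. The limiting law is $\nu$ shifted by $\Ew/(1-e^{-\lambda h})$. Testing with the sine gives $\W_h\ge c\,\Ew/(h\sqrt\lambda)$.

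\paragraph{The log-barrier on a polytope.}
Let $\X$ be the interior of a bounded polytope with slacks $s_i(x)=\langle a_i,x\rangle-b_i$ for $i\le n$, and let $\phi=-\sum_i\log s_i$. Put $v_i=H^{-1/2}a_i/s_i$. Then $\sum_iv_iv_i^\top=I$, and the Gram matrix $\Pi$ of the $v_i$ is a projection of rank $d$.

We have $\sT=-2\sum_iv_i^{\otimes3}$. The matrix $(\Pi_{ij}^2)$ has row sums at most $1$, so
\[
\|\sT[e]\|_{\HS}^2\le4\sum_i\langle v_i,e\rangle^2=4\|e\|^2 .
\]
This is {\bf (A1)} with $\kappa=2$.

Differentiating $\nabla^2\phi^*=H^{-1}$ twice shows that $\sQ$ is $-6\sum_iv_i^{\otimes4}$ plus the three contractions of $\sT$ with itself over one index. The tensor $\sum_iv_i^{\otimes4}$ has squared norm $\sum_{ij}\Pi_{ij}^4\le d$, and its trace is $\sum_i\|v_i\|^2v_iv_i^\top\preceq I$. Each contraction has norm at most $4\sqrt d$. Its trace is $\sum_i\sT_i^2$ or $\sT[\sum_i\sT_ie_i]$, and both have Hilbert--Schmidt norm at most $4\sqrt d$. So both norms in {\bf (A4)} are at most $18\sqrt d$, and $\kappa=5$ suffices.

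For convex $f$, {\bf (A3)} holds with $\lambda=c/n$. This known fact follows from Cheeger's inequality and two results on the cross-ratio distance $d_\X$. The first is $\pi(S_3)\ge d_\X(S_1,S_2)\,\pi(S_1)\,\pi(S_2)$ for log-concave $\pi$ and any measurable partition $S_1,S_2,S_3$ of $\X$ \citep{LV07}. The second is $d_\X(x,x')\ge\|x-x'\|_{\nabla^2\phi(x)}/\sqrt n$ \citep{KN12}.

Finally, {\bf (A2)} holds with $M=0$ for the uniform distribution. For $f(x)=\|x\|^2/2$ it holds with $M=\operatorname{diam}(\X)^2$, because the unit Dikin ellipsoids lie in $\X$.

\end{document}
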